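# EXACT INVERSE REGRESSION FOR CURVES THAT CROSS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sliced inverse regression rests on a linearity condition, for curves as for vectors. We show that, for real Markov curves, this condition can be removed and a kind of inference that is impossible for vectors becomes available. We first prove that the unlabelled plot of the sample is a sufficient statistic for the family of all continuous strong Markov processes. Retracing the curves within their plot then gives a test of any proposed dimension reduction space. Its level is guaranteed for every sample size, every link and every such process. For nondegenerate diffusions with merely measurable coefficients, the test attains the best local power available when the law of the curves is known. We also construct confidence sets for the space and confidence bounds for its dimension, over compact sets of directions. They are valid in finite samples and, for these diffusions, consistent for every link.

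## 1. INTRODUCTION

Prices, concentrations and positions of particles are recorded as curves and are commonly modelled as diffusions. When such a curve $X$ is used to explain a real response $Y$, one would like to replace it by a few numbers without losing information. Write $(u,x)=\int_0^1u(t)x(t)\,dt$ and, for $\beta=(\beta_1,\dots,\beta_K)$ with components in $L^2([0,1])$,

$$Z_\beta(x)=((\beta_1,x),\dots,(\beta_K,x)).$$

Ferré and Yao (2003) studied the model $Y=f(Z_\beta(X),\varepsilon)$, where $f$ is unknown and $\varepsilon$ is independent of $X$. Equivalently,

$$Y\text{ and }X\text{ are independent given }Z_\beta(X).\tag{$M_\beta$}$$

The span of the $\beta_k$ is called an effective dimension reduction (EDR) space. Their method extends the sliced inverse regression of Li (1991) and inherits its two conditions. *Linearity* requires $E(X|Z_\beta(X))$ to be linear in the indexes. *Coverage* requires $\mathrm{var}(E(X|Y))$ to have rank $K$. Ferré and Yao proved consistency and left open the construction of a test for $K$.

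Much has been done since. Hsing and Ren (2009) reformulated the method in a reproducing kernel space. Li and Hsing (2010) obtained asymptotic tests of dimension for Gaussian and elliptical curves. Chen et al. (2023) found the minimax rate under linearity and coverage. Linearity has been avoided by modelling or estimating conditional expectations (Li and Dong, 2009; Ma and Zhu, 2012) and, for curves, by using distance covariance (Yang and Xu, 2022). The guarantees of these methods are asymptotic.

There is a serious obstacle to doing better. Shah and Peters (2020) proved that a test of conditional independence which is valid for all absolutely continuous laws has no power against any such law. Lundborg, Shah and Peters (2022) showed that, when one conditions on a curve, this persists even for Gaussian data. Finite-sample tests do exist when the law of the regressor is known (Candès et al., 2018). They also exist when it belongs to a Gaussian or discrete parametric model, by conditioning on a sufficient statistic (Huang and Janson, 2020), and under stochastic monotonicity (Hore et al., 2025).

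In this literature, the functional nature of the regressor is a difficulty. We ask whether it can be an advantage. Two independent vectors with densities never share a coordinate, but two continuous real curves cross. If the curves are Markov, their futures can be exchanged at a crossing without changing their joint law. This is the switching argument of Karlin and McGregor (1959). We show that these exchanges are rich enough to replace knowledge of the law of $X$, even when every curve is required to keep its indexes exactly. To our knowledge, this gives the first inference on an EDR space that is both valid in finite samples and consistent without a parametric, linearity, symmetry or smoothness condition.

In Section 2 we prove the sufficiency of the plot and derive the identity that replaces linearity. Section 3 contains the test, its optimality, and the confidence sets. In Section 4 we give examples, locate the periods during which the curve acts on the response, and show that neither continuous time, nor real values, nor the Markov property can simply be dropped. The proofs are in the Appendix.

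## 2. INVERSE REGRESSION FOR CROSSING CURVES

Let $\mathcal C$ be the space of continuous real functions on $[0,1]$ with the uniform norm, and let $\mu$ be the law of $X$ on $\mathcal C$. We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. We write $Z_i=Z_\beta(X_i)$, and $\mathbf X,\mathbf Y,\mathbf Z$ for the corresponding $n$-tuples. A *frame* is a $K$-tuple $\beta$ of linearly independent continuous functions.

All statements about levels and coverage use only the following assumption.

**(H-1)** $X$ is strong Markov, possibly inhomogeneous in time. That is, there is a Borel kernel $P_{t,x}$ such that, for each stopping time $\tau\le1$ of the natural filtration, the law of $X(\cdot\vee\tau)$ given $(\tau,X(\cdot\wedge\tau))$ is $P_{\tau,X(\tau)}$.

Statements about power and consistency also need the curves to cross.

**(H-2)** $X$ takes its values in an open interval $\mathcal E$ and is a weak solution of
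$$dX(t)=b(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),$$
where $b$, $\sigma$ and $1/\sigma$ are Borel and bounded on compact subsets of $[0,1]\times\mathcal E$.

The coefficients and the initial law are unknown. No moment of $X$ or $Y$ is required.

The *plot* of $x_1,\dots,x_n$ is $s=S(x_1,\dots,x_n)$, where $s_1(t)\le\dots\le s_n(t)$ are the ordered values at time $t$. It is what one sees when all the curves are drawn in one colour. We write $S=S(\mathbf X)$.

Let $J_s(t)=\{k<n:s_k(t)=s_{k+1}(t)\}$ be the set of ties at time $t$. Consider a grid $0=a_0<\dots<a_L=1$ with cells $I_l=[a_{l-1},a_l]$, and put $J_l=\bigcup_{t\in I_l}J_s(t)$. The grid is *adapted* to $s$ if each cell $I_l$ contains a time $t$ with $J_s(t)=J_l$. We shall see that arbitrarily fine adapted grids always exist.

The *blocks* of $I_l$ are obtained by cutting the list $s_1,\dots,s_n$ between $s_k$ and $s_{k+1}$ for each $k\notin J_l$. Different blocks are strictly separated throughout $I_l$. Let $V(s,a)$ be the finite set of arrays $(v_{il})$, $1\le i\le n$, $0\le l\le L$, such that

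- $(v_{1l},\dots,v_{nl})$ is a rearrangement of $s(a_l)$, for each $l$;
- $v_{i,l-1}$ and $v_{il}$ belong to the same block of $I_l$, for each $i$ and each $l\ge1$.

**Theorem 2.1.** *Assume (H-1) and fix a grid. On the event that this grid is adapted to $S$, the law of $(X_i(a_l))$ given $S$ is uniform on $V(S,a)$. Consequently, there is a Borel kernel $R$, not depending on $\mu$, such that $R(S,\cdot)$ is the law of $\mathbf X$ given $S$. The plot is thus sufficient for the family of all laws satisfying (H-1).*

For two curves the kernel is very simple. Put $m=(s_1+s_2)/2$ and $d=(s_2-s_1)/2$. The connected components $e$ of $\{d>0\}$ are called *excursions*.

**Corollary 2.2.** *Assume (H-1) and $n=2$. Given $S=s$, the curve $X_1$ has the law of $m+\sum_e\epsilon_e\,d\,1_e$, where the $\epsilon_e$ are independent fair signs. Its conditional characteristic functional is*

$$\chi_s(u)=e^{i(u,m)}\prod_e\cos\Big(\int_eu(t)d(t)\,dt\Big).\tag{2.1}$$

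We now also hold the indexes fixed. Kernels between Polish spaces admit jointly measurable disintegrations (Kallenberg, 2017, Chapter 1). Let $R_\beta(s,\mathbf z,\cdot)$ be such a disintegration of $R(s,\cdot)$ along the $n$ index vectors. Under (H-1), $R_\beta(S,\mathbf Z,\cdot)$ is the law of $\mathbf X$ given

$$\mathcal G_n=\sigma(S,Z_1,\dots,Z_n).$$

Hence, for a bounded measurable function $h$ on $\mathcal C$,

$$\hat h_n=\int h(x_1)\,R_\beta(S,\mathbf Z,d\mathbf x)=E(h(X_1)|\mathcal G_n)$$

is a statistic: it does not involve $\mu$. The linearity condition serves to provide conditional expectations given the indexes. The next theorem says that the plot provides them.

**Theorem 2.3.** *(i) Under (H-1) and $(M_\beta)$, for every $n$,*

$$E(h(X_1)-\hat h_n\,|\,Y_1)=0\quad\text{for all bounded measurable }h.\tag{2.2}$$

*(ii) Assume (H-1) and (H-2), and let $\beta$ be a frame. For each $n\ge3$, (2.2) is equivalent to $(M_\beta)$. Moreover, for every bounded measurable $h$,*

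$$\hat h_n\longrightarrow E(h(X_1)|Z_1)\quad\text{almost surely and in }L^2.\tag{2.3}$$

**Remark 1.** Theorem 2.1 is a continuous counterpart of the sufficiency of transition counts for discrete Markov chains, and of the block switches of Diaconis and Freedman (1980). Sufficiency alone would not be enough here, since the plot and the exact indexes together might determine the curves. By (2.3), they reveal asymptotically nothing about a given curve beyond its own indexes.

## 3. INFERENCE ON THE EDR SPACE

We first test a given $\beta$. For a measurable real statistic $T(\mathbf x,\mathbf y)$, let

$$p_n=R_\beta\big(S,\mathbf Z,\{\mathbf x:T(\mathbf x,\mathbf Y)\ge T(\mathbf X,\mathbf Y)\}\big),\tag{3.1}$$

and reject $(M_\beta)$ when $p_n\le\alpha$, where $0<\alpha<1$.

To study the power, let $Q(z,dy)$ be any probability kernel and put $P_0(dx,dy)=\mu(dx)Q(Z_\beta(x),dy)$. Consider alternatives $P_n$ with score $r\in L^2(P_0)$, in the usual sense:

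$$\int\Big(\sqrt n\,(dP_n^{1/2}-dP_0^{1/2})-\tfrac12r\,dP_0^{1/2}\Big)^2\to0,\qquad E_0(r(X,Y)|X)=0.\tag{3.2}$$

The second condition says that the perturbation concerns the law of $Y$ given $X$. For regular links, this covers a tilt of the EDR space of order $n^{-1/2}$, or the appearance of a weak additional index. Put

$$\rho^2=E_0\,\mathrm{var}_0\big(r(X,Y)\,|\,Z_\beta(X),Y\big).$$

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *(i) Under (H-1) and $(M_\beta)$, we have $P(p_n\le\alpha)\le\alpha$ for every $n$ and every $T$.*

*(ii) Assume that $\mu$ satisfies (H-1) and (H-2), that $\beta$ is a frame, and that (3.2) holds with $\rho>0$. For $T(\mathbf x,\mathbf y)=\sum_ir(x_i,y_i)$,*

$$P_n^{\otimes n}(p_n\le\alpha)\longrightarrow\Phi(\rho-z_{1-\alpha}).$$

*(iii) In the setting of (ii), no sequence of level $\alpha$ tests of $(M_\beta)$ has a larger limiting power. This holds even if the tests use $\mu$ and need to be valid only for this $\mu$.*

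**Remark 2.** When $\mu$ is known, the natural procedure is the conditional randomization test of Candès et al. (2018), whose optimal statistics were identified by Katsevich and Ramdas (2022). Like any locally optimal test, the one in (ii) is directed at a chosen departure $r$. It does not use $\mu$, yet it attains the known-$\mu$ bound simultaneously for all the diffusions to which (ii) applies. A poor choice of $r$ never affects its level.

We now turn to unknown $\beta$, with a construction that uses only formula (2.1). Let $\mathcal B$ be a set of frames which is compact in $\mathcal C^K$. An example is the set of orthonormal $K$-tuples with Lipschitz constants bounded by a given number. Let $\mathcal D$ be a countable dense subset of $\mathcal C$ containing $0$. For a plot $s$ of two curves, and $\xi\cdot\beta=\sum_k\xi_k\beta_k$, put

$$I_\gamma(s)=\int_{\mathbb R^K}\sup_{\beta\in\mathcal B}|\chi_s(\xi\cdot\beta+\gamma)|\,d\xi .$$

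If $I_\gamma(s)$ is finite for all $\gamma\in\mathcal D$, define

$$w(s)=\frac1{1+I_0(s)},\qquad q_s^{\beta,\gamma}(z)=\frac1{(2\pi)^K}\int_{\mathbb R^K}e^{-i\xi\cdot z}\chi_s(\xi\cdot\beta+\gamma)\,d\xi .$$

Otherwise set both to zero.

Let $(\gamma_j,y_j)_{j\ge1}$ enumerate $\mathcal D\times\mathbb Q$. The half-lines $(-\infty,y_j]$ play the part of slices. From four observations, with $S_{12}=S(X_1,X_2)$ and $S_{34}=S(X_3,X_4)$, form

$$U_j(\beta)=1_{\{Y_1\le y_j\}}\,w(S_{12})\,w(S_{34})\Big[e^{i(\gamma_j,X_1)}q^{\beta,0}_{S_{34}}(Z_\beta(X_1))-q^{\beta,\gamma_j}_{S_{34}}(Z_\beta(X_1))\Big].$$

Let $\bar U_j(\beta)$ be the average of this quantity over the first $N=\lfloor n/4\rfloor$ consecutive groups of four observations. Define

$$\hat{\mathcal B}_n(\alpha)=\Big\{\beta\in\mathcal B:\ |\bar U_j(\beta)|\le4\sqrt{N^{-1}\log(2^{j+2}/\alpha)}\ \text{ for all }j\Big\}.$$

We shall see that $|U_j|\le2$, so that only finitely many of these constraints matter. Finally, let $\mathcal B^*=\{\beta\in\mathcal B:(M_\beta)\text{ holds}\}$.

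**Theorem 3.2.** *(i) Under (H-1), $P(\beta\in\hat{\mathcal B}_n(\alpha))\ge1-\alpha$ for every $n\ge4$ and every $\beta\in\mathcal B^*$.*

*(ii) Assume (H-1) and (H-2), and let the law of $Y$ given $X$ be arbitrary. Suppose that $\log(1/\alpha_n)=o(n)$. For every open set $O\supset\mathcal B^*$, almost surely $\hat{\mathcal B}_n(\alpha_n)\subset O$ for all large $n$. In particular, if $\mathcal B^*$ is empty, then $\hat{\mathcal B}_n(\alpha_n)$ is eventually empty.*

For the dimension, choose for each $k\ge1$ a compact set $\mathcal B_k$ of frames with $k$ components. Let $K$ be the least $k$ such that $(M_\beta)$ holds for some $\beta\in\mathcal B_k$. Let $\hat K_n(\alpha)$ be the least $k$ whose confidence set is not empty. In both cases $\min\emptyset=\infty$.

**Corollary 3.3.** *Under (H-1), $P(\hat K_n(\alpha)\le K)\ge1-\alpha$ for every $n\ge4$. If (H-2) also holds, then $\hat K_n(n^{-2})\to K$ almost surely, including when $K=\infty$.*

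**Remark 3.** The statistic $U_j$ resembles the density-weighted kernel statistics of Fan and Li (1996). Here the kernel is supplied by the crossings, so there is no bandwidth and no bias. That rough paths can give parametric rates in density estimation was observed, in another setting, by Castellana and Leadbetter (1986).

**Remark 4.** As in the theory of Ferré and Yao (2003), the curves are assumed to be observed entirely. We do not quantify the effect of discretization or measurement noise, and we make no claim about the cost of computing (3.1) or $\hat{\mathcal B}_n$.

## 4. EXAMPLES

We begin with two cases that satisfy (H-1) and (H-2), and in which the inverse regression curve has the wrong dimension.

Let $X=\zeta+W$, where $W$ is a Brownian motion and $\zeta$ is an independent fair sign. Take $Y=\int_0^1X(t)\,dt$. A Gaussian computation gives

$$E(X(t)|Y)=\tanh(3Y)+3(t-t^2/2)\,(Y-\tanh(3Y)).$$

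This curve spans two dimensions although one index suffices. Linearity fails.

Next let $X=W$ and $Y=\exp((\beta_1,X))+\exp(|(\beta_2,X)|)+\varepsilon$, where $\beta_1,\beta_2$ are orthogonal eigenfunctions of the covariance operator. This is the first simulated model of Ferré and Yao (2003). The two indexes are independent, so $E((\beta_2,X)|Y)=0$ by symmetry. The inverse regression curve spans one dimension although two indexes are needed. Coverage fails. The results of Section 3 apply to both cases.

One of the motives of Ferré and Yao was to learn at which times the curve affects the response. Crossings answer this without any index model. Let $0\le t_1<t_2<t_3<t_4\le1$. If $X_1$ and $X_2$ meet both in $[t_1,t_2]$ and in $[t_3,t_4]$, exchange them between their first meeting times in these two intervals. Otherwise leave them unchanged. Denote by $\tilde X_1$ the new first curve.

**Proposition 4.1.** *Assume (H-1). If $Y$ and $X$ are independent given the values of $X$ outside $(t_1,t_4)$, then $(X_1,\tilde X_1,Y_1)$ and $(\tilde X_1,X_1,Y_1)$ have the same law. Conversely, under (H-2), if $(X_1,Y_1)$ and $(\tilde X_1,Y_1)$ have the same law, then $Y$ and $X$ are independent given the values of $X$ outside $(t_2,t_3)$.*

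A sign test on the differences $g(X_1,Y_1)-g(\tilde X_1,Y_1)$, computed over disjoint pairs, is therefore valid in finite samples for any function $g$.

We finish with three settings in which no result like Theorem 3.1 can hold. We use a known resampling argument (see Shah and Peters, 2020, and Kim et al., 2022). Let $P$ be a law under which the index vector has no atom, and let $P^{(M)}$ be the empirical law of $M$ draws from $P$. Under $P^{(M)}$ the index determines $Y$, so $(M_\beta)$ holds. Averaged over these draws, a sample of size $n$ from $P^{(M)}$ is within $n^2/M$ in total variation of a sample from $P$. Hence a test whose level is $\alpha$ at almost every $P^{(M)}$, for all $M$, has power at most $\alpha$ at $P$. This applies to tests that are valid for any one of the following classes.

- *All Markov chains of length $p$ with real states.* If each coordinate has no atom under $P$, then each coordinate determines the whole vector under $P^{(M)}$, which is therefore Markov.
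- *All continuous strong Markov processes in the plane.* Let $X$ be a planar Brownian motion whose initial law has no atom. Independent copies never meet, so $X$ is strong Markov under $P^{(M)}$.
- *All continuous real processes.*

The argument fails under (H-1) because real curves meet, and at a meeting time the present position no longer identifies the curve.

## 5. APPENDIX

### 5.1. Proof of Theorem 2.1 and Corollary 2.2.

*Switching.* Fix $a\in[0,1]$, a set $J\subset\{1,\dots,n-1\}$ and a permutation $\pi$. Let $\tau$ be the first time $t\ge a$ with $J\subset J_S(t)$, or $\tau=1$ if there is none. Define a map $\Theta_{a,J,\pi}$ as follows. If $X_{\pi(i)}(\tau)=X_i(\tau)$ for all $i$, continue curve $i$ after $\tau$ by curve $\pi(i)$. Otherwise do nothing.

This map preserves the plot. It also preserves $\mu^{\otimes n}$. Indeed, $\tau$ is the hitting time of a closed set by a continuous process, so it is a stopping time for $X_i$ when the other curves are held fixed. Condition on $\tau$, on all the pasts, and on the futures of the other curves. By (H-1) and Fubini's theorem, the future of $X_i$ then has law $P_{\tau,X_i(\tau)}$. Thus, given $\tau$ and the pasts, the futures are independent, and tied curves have identically distributed futures. Permuting these futures does not change the law.

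*Uniformity.* Let the grid be adapted to $s$, and let $\mathbf x$ have plot $s$. For $k\notin J_l$, the continuous function $x_i-(s_k+s_{k+1})/2$ does not vanish on $I_l$. So no curve changes block within a cell, and $(x_i(a_l))\in V(s,a)$.

Consider $\Theta_{a_{l-1},J,\pi}$ when $J=J_l$. Then $\tau\in I_l$ and $J_s(\tau)=J_l$, so two curves are tied at $\tau$ exactly when they lie in the same block. The resulting classes of labels can be read from column $l-1$ of the array. If $\pi$ preserves each class, the map permutes the entries of columns $l,\dots,L$ by $\pi$. Otherwise it does nothing. This defines a bijection of $V(s,a)$.

These bijections and the global permutations of labels act transitively on $V(s,a)$. A global permutation makes two given arrays agree in column $0$. If they agree up to column $l-1$, they have the same classes for $I_l$. Within each class, their entries in column $l$ are rearrangements of one another, so one switch makes them agree up to column $l$.

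There are finitely many triples $(l,J,\pi)$. Hence, for almost every $s$ to which the grid is adapted, the conditional law of the array is invariant under all these bijections. It is therefore uniform.

*The kernel.* Fix $s$ and rationals $c<c'$ in $[0,1]$. By continuity, each $t\in[c,c']$ is the centre of an open interval on which $J_s(\cdot)\subset J_s(t)$. Take a minimal finite subcover, with centres $t_1<\dots<t_L$. Consecutive intervals overlap, and each overlap contains a rational lying strictly between the two centres. These rationals cut $[c,c']$ into cells. The $l$th cell contains $t_l$ and lies in the $l$th interval. It follows that every finite set of rationals is contained in an adapted rational grid.

Enumerate the rational grids. For each $k$, take the first one that is adapted to $s$ and contains the multiples of $1/k$. Let $R_k(s,\cdot)$ be the law of the polygonal interpolation of a uniform element of $V(s,a)$. Let $R(s,\cdot)$ be the weak limit of these laws when it exists, and the point mass at $s$ otherwise. This is a Borel kernel. Under (H-1), $R_k(S,\cdot)$ is the conditional law of the interpolation of $\mathbf X$, and these interpolations converge uniformly to $\mathbf X$. This proves the theorem.

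For $n=2$, every grid is adapted. The only constraint defining $V(s,a)$ is that the sign of $X_1-X_2$ is the same at grid points lying in the same excursion. The uniform law therefore gives independent fair signs to the excursions that meet the grid. This proves the corollary. □

### 5.2. Proof of Theorem 2.3.

We need two lemmas. In the first we use Girsanov's theorem, the Dambis–Dubins–Schwarz theorem, and Itô's theorem that Brownian excursions indexed by local time form a Poisson process (Revuz and Yor, 1999, Chapters VIII, V and XII).

**Lemma 5.1.** *Assume (H-2).*

*(a) Given finitely many continuous $\mathcal E$-valued curves and finitely many nonempty open subintervals of $[0,1]$, with positive probability $X$ meets each curve in each interval.*

*(b) Let $\mathcal B$ be a compact set of frames. There are finitely many nonempty open intervals with the following property. Let $C$ be the set of plots of two curves that meet in each of them. Almost surely on $\{S_{12}\in C\}$, we have $I_\gamma(S_{12})<\infty$ for every $\gamma\in\mathcal C$.*

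*Proof.* (a) Choose a continuously differentiable $\mathcal E$-valued curve $\varphi$ which starts in the support of $X(0)$ and, in each interval, passes strictly above and strictly below all the given curves. It suffices to show that $P(\|X-\varphi\|_\infty<\eta)>0$ for small $\eta$.

Stop $X-\varphi$ when its modulus is at least $\eta$. Until then the coefficients are bounded. Under an equivalent probability, the stopped process equals $X(0)-\varphi(0)+B(A_t)$. Here $B$ is a standard Brownian motion independent of $X(0)$, and $A_1\le M$ for a constant $M$. The event on which $|X(0)-\varphi(0)|<\eta/2$ and $\sup_{[0,M]}|B|<\eta/2$ has positive probability. This proves (a).

(b) We first count small excursions. By scaling, Itô's measure gives mass $ch^{-1/3}$ to the excursions whose absolute area lies in $(h/2,h]$, with $0<c<\infty$. Their number in a local time interval of length $\ell$ is Poisson with mean $c\ell h^{-1/3}$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $h=2^{-j}$. Almost surely, for every rational local time interval, this number exceeds $h^{-1/4}$ for all large $j$. The support of the local time is the zero set. So the same lower bound holds for the excursions contained in any open time interval that contains a zero.

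Now stop $X_1$ and $X_2$ when one of them leaves a fixed compact subinterval of $\mathcal E$. Under an equivalent probability, their stopped difference is $B(A_t)$, where $B$ is a Brownian motion started at $X_1(0)-X_2(0)$. Before stopping, the derivative

$$A'_t=\sigma^2(t,X_1(t))+\sigma^2(t,X_2(t))$$

is bounded above and away from zero. The time change thus alters areas by bounded factors. Letting the subinterval increase to $\mathcal E$, we obtain the following. Almost surely, for every open interval $U$ in which $X_1$ and $X_2$ meet, there is $c_1\in(0,1)$ such that, for all small $h$,

$$\#\Big\{e\subset U:\ c_1h\le\int_ed(t)\,dt\le h\Big\}\ge c_1h^{-1/4}.\tag{5.1}$$

The functions $\theta\cdot\beta$, with $\beta\in\mathcal B$ and $|\theta|=1$, form a compact subset of $\mathcal C$ that does not contain $0$. Hence there are constants $0<\kappa\le\Lambda$ and finitely many open intervals such that each $|\theta\cdot\beta|$ is at most $\Lambda$ everywhere and at least $\kappa$ on one of the intervals. These intervals define $C$.

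Let $|\xi|>2\|\gamma\|_\infty/\kappa$. On one of the intervals, $u=\xi\cdot\beta+\gamma$ has constant sign and $\kappa|\xi|/2\le|u|\le2\Lambda|\xi|$. Take $h=1/(2\Lambda|\xi|)$ in (5.1). Each excursion counted there satisfies

$$c_1\kappa/(4\Lambda)\le\Big|\int_eu(t)d(t)\,dt\Big|\le1.$$

By (2.1), there is a random $c_2>0$ such that, for large $|\xi|$,

$$\sup_{\beta\in\mathcal B}|\chi_{S_{12}}(\xi\cdot\beta+\gamma)|\le\exp(-c_2|\xi|^{1/4}).$$

This bound is integrable. □

The second lemma is the main step. It uses a third curve to absorb changes in the indexes of two others.

**Lemma 5.2.** *Assume (H-1) and (H-2), and let $\beta$ be a frame. Let $\psi$ be bounded and measurable. If $\psi(X_1)$ is almost surely equal to a $\mathcal G_3$-measurable variable, then it is almost surely a function of $Z_1$.*

*Proof.* Write $Z=Z_\beta$. Let $\nu$ be the law of $Z(X)$, and $\mu_z$ the law of $X$ given $Z(X)=z$. By assumption, there is a Borel function $F$ such that

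$$\psi(x_1)=F\big(S(x_1,x_2,x_3);Z(x_1),Z(x_2),Z(x_3)\big)\quad\mu^{\otimes3}\text{-a.e.}\tag{5.2}$$

Apply Lemma 5.1(b) with $\mathcal B=\{\beta\}$. By Corollary 2.2 and Fourier inversion, for almost every $s\in C$ the law of $Z_1$ given $S_{12}=s$ has a continuous density $q_s$.

We claim that $q_s(z)\,dz\ll\nu$ for almost every $s\in C$. Put $\bar q(z)=E(1_C(S_{12})q_{S_{12}}(z))$. Since $\nu\ge\bar q(z)\,dz$, every $\nu$-null set is contained in $\{\bar q=0\}$ up to a Lebesgue null set. By Fubini's theorem, $\int_{\{\bar q=0\}}q_s=0$ for almost every $s\in C$. This proves the claim.

Draw $z$ from $\nu$, and then $V,V'$ independently from $\mu_z$. Let $V''$ have law $\mu$ and be independent of these. The triple $(V,V',V'')$ may be singular with respect to $\mu^{\otimes3}$, so (5.2) cannot be applied to it. We therefore retrace two of its curves. Given everything so far, draw $(A,B)$ from $R(S(V',V''),\cdot)$.

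The pair $(V',V'')$ has law $\mu^{\otimes2}$. Hence $(A,B)$ also has law $\mu^{\otimes2}$, and the two pairs are independent given their common plot. Moreover, given both pairs, $V$ has law $\mu_{Z(V')}$. So, given $(A,B)$ with plot $s\in C$, the law of $V$ is $\int\mu_{z'}\,q_s(z')\,dz'$. By the claim, this is absolutely continuous with respect to $\mu$. Thus the law of $(V,A,B)$, restricted to $\{S(A,B)\in C\}$, is absolutely continuous with respect to $\mu^{\otimes3}$, and (5.2) applies to it.

Retracing preserves the plot of the three curves and the sum of the two retraced curves. Consequently, almost surely on $\{S(V',V'')\in C\}$,

$$\psi(V)=F\big(S(V,V',V'');\,z,\,u,\,z+Z(V'')-u\big)\tag{5.3}$$

for Lebesgue-almost every $u$ with $q_{S(V',V'')}(u)>0$.

Exchange the roles of $V$ and $V'$. The right side of (5.3) is unchanged. So, almost surely on $\{S(V,V'')\in C\}$, it equals $\psi(V')$ for almost every $u$ with $q_{S(V,V'')}(u)>0$.

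A conditional density is almost surely positive at the observed value, which is $z$ for both pairs. When both plots lie in $C$, the two densities are continuous, so they are positive on a common neighbourhood of $z$. Hence $\psi(V)=\psi(V')$ almost surely on this event. By Lemma 5.1(a), the event has positive probability given $(V,V')$. It follows that $\psi(V)=\psi(V')$ almost surely, that is, $\mathrm{var}(\psi(X)|Z(X))=0$. □

We now prove the theorem. Under $(M_\beta)$, $\mathbf Y$ and $\mathbf X$ are independent given $\mathbf Z$. Since $\sigma(\mathbf Z)\subset\mathcal G_n\subset\sigma(\mathbf X)$,

$$\text{the law of }\mathbf X\text{ given }(\mathcal G_n,\mathbf Y)\text{ is }R_\beta(S,\mathbf Z,\cdot).\tag{5.4}$$

Thus $\hat h_n=E(h(X_1)|\mathcal G_n,\mathbf Y)$, which gives (i).

For (ii), use an infinite sample and put $\mathcal H_n=\mathcal G_n\vee\sigma(X_i,i>n)$. These $\sigma$-fields decrease, because the plot of $n+1$ curves is a function of the plot of the first $n$ and of $X_{n+1}$. By independence, $\hat h_n=E(h(X_1)|\mathcal H_n)$. In particular, a bounded function of $X_1$ that is $\mathcal H_3$-measurable is almost surely equal to a $\mathcal G_3$-measurable variable.

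By the reverse martingale theorem, $\hat h_n$ converges almost surely and in $L^2$ to a limit $\hat h_\infty$. Each $\hat h_n$ is almost surely symmetric in $X_2,\dots,X_n$. The Hewitt–Savage law, applied for fixed $X_1$, shows that $\hat h_\infty$ is a function of $X_1$. It is also $\mathcal H_3$-measurable, so it is a function of $Z_1$ by Lemma 5.2. Since $Z_1$ is measurable for every $\mathcal H_n$,

$$\hat h_\infty=E(\hat h_\infty|Z_1)=E(h(X_1)|Z_1).$$

This proves (2.3).

Finally, suppose that (2.2) holds for some $n\ge3$. Take $h(x)=P(Y\le y|X=x)$. Then

$$0=E\big(1_{\{Y_1\le y\}}(h(X_1)-\hat h_n)\big)=E\big(h(X_1)(h(X_1)-\hat h_n)\big)=E(h(X_1)-\hat h_n)^2.$$

So $h(X_1)$ is almost surely $\mathcal H_3$-measurable, and hence a function of $Z_1$. As $y$ is arbitrary, $(M_\beta)$ holds. □

### 5.3. Proof of Theorem 3.1.

Part (i) follows at once from (5.4).

For (ii) we work first under $P_0$ and use the two-copy argument of Hoeffding (1952). Given the data, draw $\mathbf X^*$ from $R_\beta(S,\mathbf Z,\cdot)$. By (5.4), $\mathbf X$ and $\mathbf X^*$ are independent and identically distributed given $(\mathcal G_n,\mathbf Y)$. They have the same indexes. Put

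$$r_0=E_0(r|Z_\beta(X),Y),\qquad\bar r=r-r_0,\qquad\bar r_i=\bar r(X_i,Y_i),\qquad\bar r_i^*=\bar r(X_i^*,Y_i).$$

Let $\Delta_n=n^{-1/2}\sum_i\bar r_i$ and $\Delta_n^*=n^{-1/2}\sum_i\bar r_i^*$. The unknown terms $r_0(Z_i,Y_i)$ are the same in both sums. Therefore

$$p_n=P(\Delta_n^*\ge\Delta_n\,|\,\mathbf X,\mathbf Y).$$

We claim that

$$(\Delta_n,\Delta_n^*)\longrightarrow N(0,\rho^2I_2)\quad\text{in law}.\tag{5.5}$$

The score $r$ can be approximated in $L^2(P_0)$ by bounded functions that are centred given $X$. Since $(\mathbf X^*,\mathbf Y)$ has the same law as $(\mathbf X,\mathbf Y)$, the resulting errors in both sums are small in $L^2$, uniformly in $n$. So we may assume that $r$ is bounded when proving (5.5).

Given $(\mathbf X,\mathbf X^*)$, the $Y_i$ are independent with laws $Q(Z_i,\cdot)$. The vectors $(\bar r_i,\bar r_i^*)$ are then independent and bounded. They are centred, because $E_0(\bar r|X)=0$ and $Z_\beta(X_i^*)=Z_i$. By the law of large numbers, the conditional variances of $\Delta_n$ and $\Delta_n^*$ tend to $\rho^2$ in probability.

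Their conditional covariance is $c_n=n^{-1}\sum_iE(\bar r_i\bar r_i^*|\mathbf X,\mathbf X^*)$. By exchangeability,

$$Ec_n^2=O(1/n)+E(\bar r_1\bar r_n\bar r_1^*\bar r_n^*)=O(1/n)+E\big[E(\bar r_1\bar r_n|\mathcal G_n,\mathbf Y)^2\big].$$

Now $\mathcal G_n\subset\mathcal G_{n-1}\vee\sigma(X_n)$. By Jensen's inequality, the last term is at most

$$\|\bar r\|_\infty^2\,E\big[E(\bar r_1|\mathcal G_{n-1},Y_1,\dots,Y_{n-1})^2\big].\tag{5.6}$$

For $u(x,y)=h(x)g(y)$ with $h,g$ bounded, (5.4) and (2.3) give

$$E(u(X_1,Y_1)|\mathcal G_n,\mathbf Y)=g(Y_1)\hat h_n\longrightarrow E(u(X_1,Y_1)|Z_1,Y_1)\quad\text{in }L^2.$$

By linearity and density, this convergence holds for every $u\in L^2(P_0)$. For $u=\bar r$ the limit is zero. Hence (5.6) tends to zero, and $c_n\to0$ in probability. Lindeberg's theorem, applied conditionally, proves (5.5).

Let $F_n(t)=P(\Delta_n^*\le t|\mathcal G_n,\mathbf Y)$. By (5.5),

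$$EF_n(t)\to\Phi(t/\rho),\qquad EF_n(t)^2=P(\Delta_n\le t,\Delta_n^*\le t)\to\Phi(t/\rho)^2.$$

So $F_n(t)\to\Phi(t/\rho)$ in probability. The convergence is uniform in $t$, since the limit is a continuous distribution function. Thus $p_n=1-\Phi(\Delta_n/\rho)+o_p(1)$.

Condition (3.2) implies that the log likelihood ratio of $P_n^{\otimes n}$ to $P_0^{\otimes n}$ equals

$$n^{-1/2}\sum_ir(X_i,Y_i)-\tfrac12E_0r^2+o_p(1)$$

(van der Vaart, 1998, Lemma 25.14). The two sequences are therefore contiguous. Since $E_0(r\bar r)=\rho^2$, Le Cam's third lemma gives $\Delta_n\to N(\rho^2,\rho^2)$ under $P_n^{\otimes n}$. This proves (ii).

For (iii), let $r'$ be a bounded function of $(Z_\beta(X),Y)$ that is centred given $Z_\beta(X)$. For large $n$, the law $P_n'=(1+r'/\sqrt n)P_0$ satisfies $(M_\beta)$ and gives $X$ the law $\mu$. Put $v=E_0(r-r')^2$. By the same expansion and the third lemma, the log likelihood ratio of $P_n^{\otimes n}$ to $(P_n')^{\otimes n}$ tends to $N(-v/2,v)$ under the latter. The Neyman–Pearson lemma bounds the upper limit of the power by $\Phi(\sqrt v-z_{1-\alpha})$. Letting $r'\to r_0$ in $L^2(P_0)$ gives $v\to\rho^2$. □

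### 5.4. Proof of Theorem 3.2 and Corollary 3.3.

Fix $\beta\in\mathcal B$ and write $Z=Z_\beta(X)$. Suppose that $w(s)>0$, and let $x$ be drawn from the law of Corollary 2.2. By Fourier inversion, $q_s^{\beta,\gamma}$ is the continuous density of the complex measure

$$A\longmapsto E\big(e^{i(\gamma,x)}1_A(Z_\beta(x))\big).$$

Hence $|q_s^{\beta,\gamma}|\le q_s^{\beta,0}\le I_0(s)$, which gives $|U_j|\le2$. By dominated convergence, $U_j$ is continuous on $\mathcal B$ for every outcome.

Put $c(x)=Ew(S(x,X_2))$ and $p^\gamma(z)=E(w(S_{34})q^{\beta,\gamma}_{S_{34}}(z))$. By Corollary 2.2, for bounded measurable $F$,

$$\int F(z)p^\gamma(z)\,dz=E\big(c(X)e^{i(\gamma,X)}F(Z)\big).\tag{5.7}$$

Let $G_y(X)=P(Y\le y|X)$ and $\bar G_y(Z)=E(c(X)G_y(X)|Z)/E(c(X)|Z)$, with $0/0=0$. Conditioning on $Z$ and using (5.7) twice, we get

$$E\big(c(X)G_y(X)p^\gamma(Z)\big)=\int\bar G_y\,p^\gamma p^0\,dz=E\big(c(X)e^{i(\gamma,X)}\bar G_y(Z)p^0(Z)\big).$$

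Since the four observations are independent, it follows that

$$EU_j(\beta)=E\Big(c(X)\,p^0(Z)\,\big(G_{y_j}(X)-\bar G_{y_j}(Z)\big)\,e^{i(\gamma_j,X)}\Big).\tag{5.8}$$

Under $(M_\beta)$ we have $c(X)(G_y(X)-\bar G_y(Z))=0$ almost surely, so $EU_j(\beta)=0$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$P(|\bar U_j(\beta)|>t)\le4\exp(-Nt^2/16).$$

The $j$th constraint therefore fails with probability at most $\alpha2^{-j}$. Summing over $j$ proves (i).

Assume now (H-2), and suppose that $EU_j(\beta)=0$ for all $j$. For fixed rational $y$, (5.8) is the Fourier transform of a finite signed measure on $\mathcal C$. It vanishes on $\mathcal D$, and hence on $\mathcal C$ by continuity. The functionals $(\gamma,\cdot)$ form a vector space that generates the Borel $\sigma$-field of $\mathcal C$, so this measure is zero.

By both parts of Lemma 5.1, $c(X)>0$ almost surely. Taking $\gamma=0$ and $F=1_{\{p^0=0\}}$ in (5.7) then shows that $p^0(Z)>0$ almost surely. Thus $G_y(X)=\bar G_y(Z)$ for every rational $y$, which is $(M_\beta)$. We have shown that $\mathcal B^*$ is exactly the set of common zeros of the continuous functions $EU_j$.

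The set $\mathcal B\setminus O$ is compact. So there are $j_0$ and $\delta>0$ with $\max_{j\le j_0}|EU_j|\ge\delta$ on this set. By the strong law of large numbers in the separable Banach space $C(\mathcal B)$, each $\bar U_j$ converges uniformly to $EU_j$, almost surely. The first $j_0$ thresholds tend to zero. This proves (ii).

For the corollary, the first assertion is trivial if $K=\infty$. Otherwise it follows from (i), applied to one frame of $\mathcal B_K$ that satisfies the model. With $\alpha_n=n^{-2}$, the Borel–Cantelli lemma shows that this frame eventually stays in its confidence set. By (ii), the confidence set for each $k<K$ is eventually empty. □

### 5.5. Proof of Proposition 4.1.

The exchange reverses the signs of a set of excursions determined by the plot. It is an involution and, by Corollary 2.2, it preserves $\mu^{\otimes2}$. It leaves $X_1$ unchanged outside $(t_1,t_4)$. Under the stated independence, it therefore also leaves unchanged the law of $Y_1$ given $(X_1,X_2)$. This proves the first assertion.

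For the converse, let $G(x)=P(Y\le y|X=x)$. Equality of the two laws gives

$$E\big(G(X_1)G(\tilde X_1)\big)=E\big(1_{\{Y_1\le y\}}G(\tilde X_1)\big)=EG(X_1)^2.$$

Since $\tilde X_1$ has law $\mu$, we obtain $G(X_1)=G(\tilde X_1)$ almost surely.

Let $V,V'$ have law $\mu$, coincide outside $(t_2,t_3)$, and be independent given this common part. Pair each of them with the same independent curve $V''$ of law $\mu$. If $V''$ meets $V$ in $[t_1,t_2]$ and in $[t_3,t_4]$, then $\tilde V=\tilde V'$, and so $G(V)=G(V')$. By Lemma 5.1(a), this event has positive probability given $(V,V')$. Hence $G(V)=G(V')$ almost surely, and $G(X)$ is a function of the values of $X$ outside $(t_2,t_3)$. As $y$ is arbitrary, the proof is complete. □
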